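# The Price of Walls in Learning with Typed Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Brunskill, Leffler, Li, Littman and Roy (2009) proved that typed Gaussian offset dynamics can be learned with sample complexity polynomial in the state dimension $N$. Their model has no boundary, so every transition reveals its offset. We ask how much of this guarantee survives when a known wall confines the agent and only the resulting state is observed. We show that every agent can be forced to make exponentially many mistakes, even with one type, a convex workspace, a known reward and a known noise covariance $\sigma^2I$.

We also locate the worst-case exponent of $1/\sigma$. Fix $N\ge3$, and take bounded offsets, noise of order $\sigma$ in every direction, and a horizon and number of type-action pairs logarithmic in $1/\sigma$. The exponent lies between $N-2$ and $N$ if leaving a box resets the agent. It lies between $(N-2)/2$ and $(N+1)/2$ if the agent is projected back onto a worst-case convex polytope. It is at most 16 if the agent is projected onto a box, and in that case the bound is also polynomial in $N$. The upper bounds concern samples, not computation.

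**Keywords:** reinforcement learning, sample complexity lower bounds, censored observations

## 1. Introduction

Sharing experience among states is what makes reinforcement learning feasible in continuous domains. Brunskill et al. (2009), building on the discrete typed models of Leffler et al. (2007), studied the dynamics $s'=s+\xi$, where the Gaussian law of $\xi$ depends only on the action and the type of $s$. Their algorithm, CORL, has a sample complexity polynomial in the dimension. Running R-max (Brafman and Tennenholtz, 2002) on a grid has an exponential one.

A Gaussian step can leave any bounded set, yet all four of their experiments take place in bounded regions. PuddleWorld is a unit square, and in the other three experiments leaving the permitted area ends the episode. It is therefore natural to try to extend their theorem to
$$s'=W(s+\xi),\tag{1}$$
where a known map $W$ returns stray points to the workspace. We consider *resetting* walls, which send the agent to the start, and *sliding* walls, which send it to the nearest point of the workspace.

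A wall adds no unknown parameter, but it can remove the whole advantage over grids. The table gives our bounds on the worst-case sample complexity as the noise scale $\sigma$ tends to zero, omitting powers of $\log(1/\sigma)$. The dimension $N\ge3$ is fixed, offsets are bounded, and covariances are of order $\sigma^2I$. The horizon and the number of type-action pairs are of order $\log(1/\sigma)$.

| Wall | Lower bound | Upper bound |
|---|---|---|
| Resetting, box | $\sigma^{-(N-2)}$ | $\sigma^{-N}$ |
| Sliding, worst convex polytope | $\sigma^{-(N-2)/2}$ | $\sigma^{-(N+1)/2}$ |
| Sliding, box | none proved | $\sigma^{-16}$ |

A grid at the resolution of the noise has about $\sigma^{-N}$ cells. Resetting thus costs essentially the whole grid, and convex sliding costs essentially its square root. Sliding in a box keeps a bound polynomial in $N$, even with unknown correlated noise.

The closest statistical work estimates a Gaussian from partially hidden samples. Daskalakis et al. (2018) treat truncation to a set of non-negligible mass. Wu et al. (2019) learn rectified Gaussians with nonnegative means. Bhattacharyya et al. (2025) allow coordinatewise censoring, provided every pair of coordinates is seen with non-negligible probability. The last two papers reduce the problem to pairs of coordinates, as we do. Jalal et al. (2023) learn conditional rectified Gaussians in total variation, on average over the distribution that generated the inputs. Fotakis et al. (2021) estimate a mean from a sufficiently informative convex partition, and we borrow their use of log-concavity.

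An exploring agent has no such assurances. Its censoring changes with its state, and it must recognize the states at which its data support a prediction. Our result for boxes rests on an inequality with no visibility assumption: the first two moments of a clipped, nondegenerate Gaussian determine its law with polynomial stability.

In reinforcement learning, Kakade et al. (2020) obtain polynomial guarantees for nonlinear systems in which Gaussian noise is added after the nonlinearity. In (1) the order is reversed. Hiding a reward in one of exponentially many spherical caps is a familiar lower-bound device for ReLU models (Dong et al., 2021). We show that a known wall creates such hiding places out of constant offsets, and we bound how many it can create.

Section 2 gives the model and an algorithm. Section 3 contains the theorems and their analysis, and Section 4 builds the hard environments. Section 5 concludes.

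## 2. A Learner for Offset Dynamics with Walls

### 2.1 Background

The workspace is a convex polytope $S\subseteq[-1,1]^N$ with start state $s_0$. There are $N_T$ types and a finite action set $A$, giving $K=N_T|A|$ type-action pairs. The reward is $R:S\to[0,1]$, the discount factor is $\gamma$, and $H=1/(1-\gamma)$. All maps are measurable.

Each pair $k$ has an offset law $P_k$ in
$$\mathcal G=\{\mathcal N(\beta,\Sigma):\ \|\beta\|\le b,\ \ \sigma^2I\preceq\Sigma\preceq\kappa\sigma^2I\},$$
where $0<\sigma<1$ and $b,\kappa\ge1$. Thus $\sigma^2$ plays the role of the least eigenvalue $\lambda_N$ in Brunskill et al. (2009).

A transition follows (1) with a fresh $\xi\sim P_k$. We call $s+\xi$ the *proposal*. The map $W:\mathbb R^N\to S$ is the identity on $S$. Outside $S$, it equals $s_0$ for a resetting wall and the Euclidean projection onto $S$ for a sliding wall. The agent knows everything except the laws $P_k$. It observes states but not proposals.

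### 2.2 Algorithm

For offset laws $P,Q$, let $d_s(P,Q)$ be the total variation distance between the next-state laws they produce at $s$. Counting visits to a type is no longer enough, since those visits may all have been censored. We instead follow the KWIK principle (Li et al., 2008) and trust a prediction when all plausible models agree on it.

**Algorithm 1.** The inputs are a finite set $\mathcal C\subset\mathcal G$, a threshold $\Gamma$, and accuracies $\epsilon,\alpha$.

1. Give each type-action pair an empty record.
2. Call $Q\in\mathcal C$ *plausible* for a pair if its likelihood on that pair's record is at least $e^{-\Gamma}$ times the largest likelihood.
3. Call $(s,a)$ *known* if $d_s(Q,Q')\le2\alpha$ for all $Q,Q'$ plausible for its pair.
4. Form an MDP $\hat M$ in which known state-actions follow the most likely model, and unknown ones terminate with total payoff $H$. Find a stationary policy that is $\epsilon/4$-optimal in $\hat M$ at every state.
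5. Follow this policy until it executes an unknown state-action. Record that transition and return to step 2.

Likelihoods are taken with respect to any measure dominating the finitely many candidate next-state laws. Like CORL, the algorithm permits approximate planning.

## 3. Learning Complexity

### 3.1 Preliminaries and Framework

Let $V_t$ be the agent's expected discounted return from time $t$, given its history through $s_t$. Time $t$ is an *$\epsilon$-mistake* if $V_t<V^*(s_t)-\epsilon$. The sample complexity of exploration is the number of such times (Kakade, 2003; Strehl et al., 2006). Agents may randomize. The notation $\tilde O$ hides factors polylogarithmic in $N,K,H,b,\kappa,1/\sigma,1/\epsilon$ and $1/\delta$.

For $\Sigma,\Sigma'\succeq\sigma^2I$ we will use
$$\mathrm{TV}\big(\mathcal N(\beta,\Sigma),\mathcal N(\beta',\Sigma')\big)\le\frac{\|\beta-\beta'\|}{2\sigma}+\frac{\|\Sigma-\Sigma'\|_F}{2\sigma^2}.\tag{2}$$
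This follows from Pinsker's inequality. Changing the mean costs KL divergence at most $\|\beta-\beta'\|^2/(2\sigma^2)$. For a change $\Delta=\Sigma-\Sigma'$ of covariance, the two KL divergences sum to $\frac12\mathrm{tr}(\Sigma'^{-1}\Delta\Sigma^{-1}\Delta)\le\|\Delta\|_F^2/(2\sigma^4)$.

### 3.2 Analysis

We state the lower bounds first.

**Theorem 1.** *Let $N\ge3$ and $L=N\lceil\log_2(1/\sigma)\rceil$, and suppose $48N\sigma L^2\le1$. Consider the following cases:*

- *(a) a resetting wall on $[0,1]^N$, with $m=(48\sigma N^2L^2)^{-(N-2)}$;*
- *(b) a sliding wall on a polytope depending on $N$ and $\sigma$, with $m=(192\sigma L^2)^{-(N-2)/2}$;*
- *(c) a sliding wall on a pyramid with $2N-1$ facets, with $m=2^{N-1}$.*

*In each case there is a family of MDPs such that every agent, on some member and with probability at least $1/2$, makes at least $\lfloor m/(1280L^2)\rfloor$ mistakes at accuracy $\epsilon=1/4$.*

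*The members have one type, at most $2L$ actions, $H=4L$, a Lipschitz reward, mean offsets of norm at most 4, and all covariances equal to $\sigma^2I$. They differ only in the mean offset of one action.*

For example, take $\sigma=N^{-6}$ with $N$ large. Every parameter in the CORL bound is then polynomial in $N$, while (a) and (b) force $N^{\Omega(N)}$ mistakes.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$ and $\alpha=\epsilon/(24H^2)$, and suppose all offset laws lie in $\mathcal G$. For suitable $\mathcal C$ and $\Gamma$, with probability at least $1-\delta$, the number of $\epsilon$-mistakes of Algorithm 1 is*

- *(a) $\tilde O\big(K\,(N/\alpha)^{O(N)}\,\sigma^{-N}\big)$ for any wall map $W$;*
- *(b) $\tilde O\big(K\,(N\kappa/\alpha)^{O(N^2)}\,(b/\sigma)^{(N+1)/2}\big)$ for a sliding wall on a polytope with any number of facets;*
- *(c) $\tilde O\big(K\,N^{44}\alpha^{-41}\sigma^{-16}\big)$ for a sliding wall on $[0,1]^N$.*

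**Proof of Theorem 1.** Put
$$J=\lceil\log_2(1/\sigma)\rceil,\qquad \nu=3\sigma\sqrt L,\qquad\rho=6\sigma L^2.$$
The hypothesis gives $J\ge11$, $L\ge33$ and
$$\max\{4L\nu,\ 2L\sqrt N\nu\}\le\rho\le\frac1{8N}.\tag{3}$$

Call a step *calm* if its noise has norm at most $\nu$. By Gaussian concentration, a step fails to be calm with probability at most $e^{-2L}\le\sigma^N$. We call the action with unknown offset the *jump*, and the other actions *moves*. The next lemma isolates what the constructions must achieve.

**Lemma 3.** *Let $\{M_\theta:\theta\in\Theta\}$ be single-type MDPs with $H=4L$ and covariances $\sigma^2I$, differing only in the mean of the jump, where $|\Theta|\le\sigma^{-N}$. Suppose there are a zero-reward set $S_0\ni s_0$ and disjoint sets $U_\theta\subset S_0$ such that, in $M_\theta$:*

1. *A calm move from $S_0$ ends in $S_0$, and a calm jump from $S_0\setminus U_\theta$ ends at $s_0$.*
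2. *From any state of $S_0$, at most two calm jumps lead to $s_0$.*
3. *From $s_0$, some sequence of at most $L$ actions ends at a state of reward 1 whenever its steps are calm.*

*Then every agent, for some $\theta$ and with probability at least $1/2$, makes at least $\lfloor|\Theta|/(1280L^2)\rfloor$ mistakes at accuracy $1/4$.*

**Proof.** By conditions 2 and 3, every $s\in S_0$ satisfies
$$V^*(s)\ge\gamma^{L+2}\big(1-(L+2)e^{-2L}\big)\ge\tfrac12.$$

Draw $\theta$ uniformly. Using the same noise and internal randomness, run the agent both in $M_\theta$ and in an auxiliary world where every jump leads to $s_0$. The auxiliary trajectory is independent of $\theta$, so at each time it lies in $U_\theta$ with probability at most $1/|\Theta|$.

While that trajectory avoids $U_\theta$ and the steps are calm, condition 1 keeps the two trajectories equal and inside $S_0$. Hence, in $M_\theta$,
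$$\Pr(\text{the agent has left }S_0\text{ by time }t)\le2t/|\Theta|.\tag{4}$$
Summing discounted rewards gives $\mathbb EV_t\le2(tH+H^2)/|\Theta|$.

Time $t$ is a mistake whenever $s_t\in S_0$ and $V_t<1/4$. By Markov's inequality, it fails to be one with probability at most
$$\frac{2t+8(tH+H^2)}{|\Theta|}\le\frac{10H^2(t+1)}{|\Theta|}.$$
This is at most $1/4$ for $t<\lfloor|\Theta|/(640L^2)\rfloor$. By Markov's inequality again, at least half of these times are mistakes with probability at least $1/2$. The same therefore holds for some fixed $\theta$. ∎

Section 4 constructs families satisfying Lemma 3 with $|\Theta|\ge m$ in all three cases, which proves Theorem 1. ∎

**Proof of Theorem 2.** We use a variant of the eluder dimension of Russo and Van Roy (2013). For $0<\eta<\alpha$, an *$\eta$-chain* about $P\in\mathcal G$ is a sequence of pairs $(s^v,Q^v)\in S\times\mathcal G$ such that
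$$d_{s^v}(P,Q^v)>\alpha,\qquad d_{s^u}(P,Q^v)\le\eta\quad\text{for all }u<v.$$
Each model in a chain resembles $P$ at all earlier states and differs from $P$ at its own state.

**Lemma 4.** *Suppose every $\eta$-chain about every $P\in\mathcal G$ has length at most $\ell$, where $\ell\ge1$. Then, for suitable $\mathcal C$ and $\Gamma$, Algorithm 1 makes $\tilde O(KN^2\ell/(\alpha\eta^2))$ mistakes with probability at least $1-\delta$. Here $\tilde O$ also hides logarithms of $\ell$ and $1/\eta$.*

The proof is in Appendix A. It remains to bound the length of a chain for each kind of wall.

**Lemma 5.** *For any wall and $\eta=\alpha/2$, one may take $\ell=\lceil4\sqrt N/(\alpha\sigma)\rceil^N$.*

**Proof.** By (2), the function $s\mapsto d_s(P,Q)$ is $1/\sigma$-Lipschitz. Any two states in a chain are therefore more than $\alpha\sigma/2$ apart. A cube of side $\alpha\sigma/(2\sqrt N)$ contains at most one of them. ∎

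With a convex sliding wall, each mean in a chain must be far from the convex hull of the later means. This is the source of the square root.

**Lemma 6.** *For a sliding wall on a polytope and $\eta=\alpha/(4N+6)$, one may take*
$$\ell=\lceil N\kappa/\eta\rceil^{N^2}\,N2^{N+1}\Big(\frac b{\alpha\sigma}\Big)^{(N+1)/2}.$$

**Proof.** An entrywise grid divides the admissible covariances into at most $\lceil N\kappa/\eta\rceil^{N^2}$ classes of Frobenius diameter at most $2\eta\sigma^2$. Restrict the chain to one class, fix a covariance $\Sigma$ in it, and write $Q_\beta=\mathcal N(\beta,\Sigma)$. If $\beta^v$ is the mean of $Q^v$, then (2) gives
$$d_{s^v}(P,Q_{\beta^v})>\alpha-\eta,\qquad d_{s^u}(P,Q_{\beta^v})\le2\eta\quad(u<v).$$

Let $F$ be a face of $S$, with normal cone $C_F$. The proposals that project to a point $y$ in the relative interior of $F$ form the set $y+C_F$. The cone is orthogonal to $F$ and has complementary dimension. So, with respect to volume on $F$, the next state under $Q_\beta$ has density
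$$q_\beta(y)=\int_{C_F}\phi_\Sigma(y+w-s-\beta)\,dw,$$
where $\phi_\Sigma$ is the centered Gaussian density and zero-dimensional volume is counting measure.

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $q_\beta(y)$ is log-concave in $\beta$. In particular, its value at a convex combination of means is at least the smallest of its values at those means.

Now let $\beta\in\mathrm{conv}\{\beta^v:v>u\}$. By Carathéodory's theorem, $\beta$ is a convex combination of at most $N+1$ of these points. Since $\mathrm{TV}(p,q)=\int(p-q)_+$, we obtain
$$d_{s^u}(P,Q_\beta)\le2(N+1)\eta.$$
Thus $d_{s^u}(Q_{\beta^u},Q_\beta)>\alpha/2$, and (2) gives $\|\beta^u-\beta\|>r$, where $r=\alpha\sigma$.

By separation, there are unit vectors $w_u$ with $\langle w_u,\beta^u-\beta^v\rangle>r$ for all $v>u$. The caps
$$\{y:\ \|y-\beta^u\|\le b,\ \ \langle w_u,y-\beta^u\rangle\ge b-r\}$$
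are disjoint, because the cap with index $u$ misses the ball of radius $b$ about every later mean. All the caps lie in the ball of radius $2b$ about the origin.

Each cap contains a cone of height $r$ and base radius $\sqrt{br}$. That cone has volume $\omega_{N-1}(br)^{(N-1)/2}r/N$, where $\omega_j$ is the volume of the unit $j$-ball. Since $\omega_N\le2\omega_{N-1}$, there are at most $N2^{N+1}(b/r)^{(N+1)/2}$ caps. ∎

Projection onto $[0,1]^N$ clips each coordinate separately, and we denote it by $\mathrm{cl}$. In this case a large disagreement between two models is always visible in two coordinates.

**Lemma 7.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $\alpha,\sigma\in(0,1]$, and let $X,X'$ be Gaussian vectors in $\mathbb R^N$ with arbitrary means and with covariances at least $\sigma^2I$. Put $Y=\mathrm{cl}(X)$ and $Y'=\mathrm{cl}(X')$. If the expectations of every monomial of degree one or two under $Y$ and $Y'$ differ by at most*
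$$\mu=c\,\alpha^{10}\sigma^4N^{-10},$$
*then $\mathrm{TV}(Y,Y')\le\alpha$.*

The proof is in Appendix A.

**Lemma 8.** *For a sliding wall on $[0,1]^N$ and $\eta=\mu/2$, one may take $\ell=2N^2\lceil8/\mu\rceil^2$.*

**Proof.** By Lemma 7, each index $v$ of a chain has a monomial $f$ of degree one or two for which the function
$$e(s)=\mathbb E_{\xi\sim P}f(\mathrm{cl}(s+\xi))-\mathbb E_{\xi\sim Q^v}f(\mathrm{cl}(s+\xi))$$
satisfies $|e(s^v)|>\mu$. Since $0\le f\le1$ on the box, we also have $|e(s^u)|\le\mu/2$ for $u<v$.

The function $e$ depends only on the one or two coordinates appearing in $f$, and is 4-Lipschitz in their maximum norm. Hence states assigned the same monomial are more than $\mu/8$ apart in those coordinates. Each of the at most $2N^2$ monomials is therefore assigned at most $\lceil8/\mu\rceil^2$ times. ∎

Substituting Lemmas 5, 6 and 8 into Lemma 4 proves Theorem 2. ∎

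### 3.3 Discussion

The table in Section 1 follows by fixing $N\ge3$, $b\ge4$, $\kappa$, $\epsilon=1/4$ and $\delta<1/2$, and allowing $K,H\le4L$. Theorem 2(b) needs $\kappa$ to be bounded to give the stated exponent. Theorem 2(c) depends only logarithmically on $\kappa$ and $b$.

The lower bounds do not depend on a peculiarity of mistake counting. By (4), on some member of each family, the agent has probability at least $1/2$ of earning no reward at all in its first $\lfloor m/4\rfloor$ steps. An informed agent reaches a reward within $L$ steps with high probability.

None of this contradicts the theorem of Brunskill et al. (2009). If a sensor reports the proposal before the wall acts, the offsets are again Gaussian samples and their estimator applies. Theorem 1 shows that this one measurement can be worth an exponential amount of experience.

## 4. Two Hard Environments

Write $n=N-1$ and $s=(x,z)\in\mathbb R^n\times\mathbb R$. Both constructions steer by binary expansion. Given $\theta\in[-1,1]^n$, truncate each coordinate toward zero after $J$ binary digits, writing $1=0.11\ldots$. This gives at most $nJ$ vectors $\pm2^{-j}e_i$ whose sum is within $\sigma$ of $\theta$ in every coordinate. The $i$th coordinate of every partial sum lies between 0 and $\theta_i$. Note that $nJ+2\le L$.

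### 4.1 Jumping into a Corner

The agent distributes a fixed budget among the coordinates of $x$. The jump subtracts an unknown vector, so any wrong allocation causes a reset.

Let $S=[0,1]^N$ with a resetting wall, and set
$$s_0=(\rho\mathbf 1,\tfrac14+\rho),\qquad S_0=\Big\{(x,z)\in S:\ z+\sum_ix_i\le\tfrac14+N\rho\Big\}.$$
The reward is $4z-2$, clipped to $[0,1]$. It vanishes on $S_0$ by (3).

Let $q=\lfloor1/(8N\rho)\rfloor\ge1$. Let $\Theta$ consist of the vectors in $\mathbb R^n$ whose coordinates are nonnegative multiples of $1/(4q)$ and sum to $1/4$. Then $|\Theta|\le(q+1)^N\le\sigma^{-N}$, and
$$|\Theta|=\binom{q+N-2}{N-2}\ge\Big(\frac{q+1}N\Big)^{N-2}\ge(48\sigma N^2L^2)^{-(N-2)}.$$

The moves have means $(2^{-j}e_i,\ -2^{-j}-\sqrt N\nu)$, for $1\le i\le n$ and $1\le j\le J$. The jump in $M_\theta$ has mean $(-\theta,3/4)$. Put
$$U_\theta=\{(x,z)\in S_0:\ x_i\ge\theta_i-\nu\text{ for all }i\}.$$
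These sets are disjoint, since a point in two of them would satisfy
$$\sum_ix_i\ge\frac14+\frac1{4q}-n\nu>\frac14+N\rho.$$

*Condition 1.* The proposal of a calm move has coordinate sum no larger than that of the current state. The move therefore stays in $S_0$ or resets. A calm jump from $S_0\setminus U_\theta$ proposes a negative coordinate, and so resets.

*Condition 2.* Two calm jumps without a reset would lower $\sum_ix_i$ by at least $1/2-2\sqrt N\nu>3/8$. On $S_0$ this sum is at most $3/8$.

*Condition 3.* Make the moves in the expansion of $\theta$, and then jump. Suppose the moves so far have horizontal means summing to $w$, so that $0\le w\le\theta$. Compare the state with
$$\Big(\rho\mathbf 1+w,\ \ \rho+\tfrac14-\sum_iw_i\Big),$$
whose coordinates lie in $[\rho,\rho+1/4]$. Each calm step adds at most $2\sqrt N\nu$ to the error in each coordinate, so (3) shows that no move resets.

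Replacing the final $w$ by $\theta$ adds at most $n\sigma\le\sqrt N\nu$ to each error. The jump therefore proposes a point within $\rho$, in each coordinate, of $(\rho\mathbf 1,3/4+\rho)$. This point lies in $S$ and has reward 1.

This gives case (a). Only the walls through the origin were used, so the argument also works in any larger box $[0,D]^N$. The steps can thus be arbitrarily short relative to the workspace.

### 4.2 Sliding into a Pit

The workspace is now an inverted cone with a lid. Moves take the agent along the lid. A jump drops it to the apex, unless it jumps from the right place and catches the side of the cone.

Let $\Theta$ be a set of unit vectors in $\mathbb R^n$ with pairwise distances at least $d=\sqrt{32\rho}$. Comparing volumes gives $|\Theta|\le(1+2/d)^n\le\sigma^{-N}$. Define
$$B=\mathrm{conv}\bigcup_{\theta\in\Theta}\prod_i[-|\theta_i|,|\theta_i|],\qquad S=\mathrm{conv}\big(\{0\}\cup(B\times\{1\})\big).$$
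The wall is sliding. Let $s_0=0$ and $S_0=\{0\}\cup(B\times\{1\})$. The reward is $\min\{1,\,4z/\rho,\,2(1-z)\}$, which vanishes on $S_0$.

We have $S\subseteq B\times[0,1]$, and every point of $S$ satisfies $\|x\|\le z$. Consequently:

- a proposal $(x,z)$ with $z\ge1$ projects to $(\Pi_Bx,1)$, where $\Pi_B$ is projection onto $B$;
- a proposal with $\|x\|+z\le0$ projects to the apex.

The moves have means $(\pm2^{-j}e_i,2)$, for $1\le i\le n$ and $1\le j\le J$. The jump in $M_\theta$ has mean $(\theta,\rho-3)$. The sets
$$U_\theta=\{(x,1)\in S:\ \|x-\theta\|<\sqrt{8\rho}\}$$
are disjoint.

*Condition 1.* Calm moves end on the lid. If $(x,1)\in S\setminus U_\theta$, the parallelogram law gives
$$\|x+\theta\|\le\sqrt{4-8\rho}\le2-2\rho.$$
The proposal $(x',z')$ of a calm jump then satisfies $\|x'\|+z'\le-\rho+2\nu\le0$. A calm jump from any state of height at most $1/2$, including the apex, satisfies $\|x'\|+z'\le-1+\rho+2\nu\le0$. Both jumps end at the apex.

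*Condition 2.* Every calm jump satisfies $\|x'\|+z'\le2\rho$. Lowering its proposal by $2\rho$ gives a point that projects to the apex. Projection is nonexpansive, so the jump ends at height at most $2\rho\le1/2$. A second calm jump reaches the apex.

*Condition 3.* Make the moves in the expansion of $\theta$. There is at least one, and all the partial sums lie in $B$. By nonexpansiveness, calm moves bring the agent to a point of the lid within $(nJ+1)\nu$ of $(\theta,1)$.

A calm jump now proposes a point within $L\nu\le\rho/4$ of $(2\theta,\rho-2)$. The projection of $(2\theta,\rho-2)$ is $\frac\rho2(\theta,1)$. Indeed, the difference is a positive multiple of $(\theta,-1)$, which is an outward normal to $S$ at that point. The agent therefore lands at a height in $[\rho/4,3\rho/4]$, where the reward is 1.

For case (b), take $\Theta$ maximal. Balls of radius $d$ about its points cover the unit sphere, so their projections cover the unit ball of $\mathbb R^{n-1}$. Hence
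$$|\Theta|\ge d^{-(n-1)}=(192\sigma L^2)^{-(N-2)/2}.$$

For case (c), take $\Theta=\{\pm n^{-1/2}\}^n$, which is $d$-separated by (3). Then $B$ is a cube, and $S$ is a pyramid with $2N-1$ facets.

## 5. Conclusion and Future Work

The polynomial guarantee for typed Gaussian offsets extends to sliding in a box. It does not extend to resetting in the same box, or to sliding in a pyramid with fewer facets than the box. The number of unknown parameters is the same in all three cases, so the difference lies in what the wall conceals.

Several questions remain. The exponents for resetting and convex sliding are determined only to within 2 and $3/2$, respectively. We have not shown that the square-root bound persists for highly anisotropic noise. The polynomial in Theorem 2(c) is probably far from optimal. It would also be useful to characterize the polytopes that behave like the box, starting with the simplex.

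## Appendix A.

**Proof of Lemma 4.** We combine the usual analysis of likelihood confidence sets (see, for example, Liu et al., 2022) with the R-max argument of Strehl et al. (2006).

*Parameters.* By (2), $\mathcal G$ has a total variation $\zeta$-net $\mathcal C\subset\mathcal G$ with
$$\ln|\mathcal C|=O\big(N^2\ln(2Nb\kappa/(\sigma\zeta))\big).$$
Set $\Gamma=\ln(8K|\mathcal C|/\delta)$ and $n_*=(3\Gamma/\eta^2+1)\ell$. Since $n_*$ grows only logarithmically in $1/\zeta$, we can choose $\zeta\le\min\{\alpha,\delta/(4Kn_*)\}$ with $\Gamma=\tilde O(N^2)$. Let $P_k^\circ\in\mathcal C$ be within $\zeta$ of $P_k$.

*The number of records.* First consider a modified process whose recorded transitions use $P_k^\circ$ in place of $P_k$. This is well defined because the decision to record precedes the transition.

Fix $k$, and let $s^1,s^2,\ldots$ be the states from which its transitions are recorded. Let $\Lambda(Q)$ be the likelihood ratio of $Q$ to $P_k^\circ$ on this record. Two laws at total variation distance $d$ have Hellinger affinity at most $e^{-d^2/2}$. Hence both
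$$\Lambda(Q)\qquad\text{and}\qquad\sqrt{\Lambda(Q)}\,\exp\Big(\frac12\sum_ud_{s^u}(P_k^\circ,Q)^2\Big)$$
are nonnegative supermartingales starting at 1. By the maximal inequality and a union bound over $k$ and $Q$, all of them stay below $e^\Gamma$ with probability at least $1-\delta/4$. On this event $P_k^\circ$ is always plausible, and every plausible $Q$ satisfies
$$\sum_ud_{s^u}(P_k^\circ,Q)^2\le3\Gamma.\tag{5}$$

The state-action of the $v$th record was unknown. By the triangle inequality, some model $Q^v$ plausible at that time has $d_{s^v}(P_k^\circ,Q^v)>\alpha$. Join $v$ to each earlier $u$ for which $d_{s^u}(P_k^\circ,Q^v)>\eta$. By (5), there are at most $3\Gamma/\eta^2$ such indices.

Greedy coloring of this graph uses at most $3\Gamma/\eta^2+1$ colors, and each color class is an $\eta$-chain. Each pair therefore has at most $n_*$ records.

Couple the real and modified processes. Their first $Kn_*$ recorded transitions agree except with probability at most $Kn_*\zeta\le\delta/4$. So, with probability at least $1-\delta/2$, the real process makes at most $Kn_*$ records and keeps every $P_k^\circ$ plausible forever.

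*The number of mistakes.* Consider a time $t$ at which every $P_k^\circ$ is plausible. At known state-actions, the transitions of $\hat M$ are within $3\alpha$ of the truth. Let $M'$ be $\hat M$ with these transitions replaced by the true ones.

The values of any policy in $\hat M$ and $M'$ differ by at most $3\alpha H^2=\epsilon/8$, and $V^*_{M'}\ge V^*$. The agent's current policy $\pi$ therefore satisfies $V^\pi_{M'}\ge V^*-\epsilon/2$.

Let $T=\lceil H\ln(4H/\epsilon)\rceil$, and let $p_t$ be the conditional probability of a record in the next $T$ steps. The agent follows $\pi$ until a record occurs, so
$$V_t\ge V^\pi_{M'}(s_t)-Hp_t-\epsilon/4.$$
A mistake thus requires $p_t>p$, where $p=\epsilon/(4H)$.

Within one residue class modulo $T$, the times with $p_t>p$ begin disjoint windows. Let $Z_j$ count how many of the first $j$ such windows contain a record. Then $\exp(pj/2-Z_j)$ is a supermartingale, since $1-p(1-1/e)\le e^{-p/2}$. With probability at least $1-\delta/2$, these supermartingales stay below $2T/\delta$ in all $T$ classes.

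When this event and the preceding one both hold, $Z_j\le Kn_*$. The number of mistakes is then at most
$$\frac{8HT}\epsilon\Big(Kn_*+\ln\frac{2T}\delta\Big)=\tilde O\Big(\frac{KN^2\ell}{\alpha\eta^2}\Big).\qquad∎$$

**Proof of Lemma 7.** We first match the marginals, then compare smooth test functions, and finally pass to arbitrary test functions.

*Step 1: marginals.* Let $F,F'$ be the distribution functions of $X_i,X_i'$. The sign of $F'-F$ is the sign of an affine function. So there is $x_0\in[0,1]$ for which $(x-x_0)(F'-F)(x)$ has constant sign on $[0,1]$. Moreover,
$$\int_0^1(F'-F)\,dx=\mathbb EY_i-\mathbb EY_i',\qquad\int_0^12x(F'-F)\,dx=\mathbb EY_i^2-\mathbb EY_i'^2.$$
It follows that $\int_0^1|x-x_0|\,|F'-F|\,dx\le3\mu/2$. Splitting the range at $|x-x_0|=\sqrt\mu$ gives $\int_0^1|F'-F|\,dx\le4\sqrt\mu$.

Let $\tilde X_i$ be the increasing affine function of $X_i'$ that has the law of $X_i$. Then $\tilde X$ is a nondegenerate Gaussian vector. Put $\tilde Y=\mathrm{cl}(\tilde X)$. The coupling of $\tilde Y_i$ and $Y_i'$ is monotone, so
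$$\mathbb E|\tilde Y_i-Y_i'|=\int_0^1|F'-F|\,dx\le4\sqrt\mu.\tag{6}$$
Consequently $|\mathbb E\tilde Y_i\tilde Y_j-\mathbb EY_iY_j|\le9\sqrt\mu$.

*Step 2: smooth functions.* We use the Gaussian interpolation of Plackett (1954) and Slepian (1962). Let $\Delta=\mathrm{Cov}(\tilde X)-\mathrm{Cov}(X)$, which has zero diagonal. For $\tau\in[0,1]$, let $X^\tau$ be Gaussian with mean $\mathbb EX$ and covariance $\mathrm{Cov}(X)+\tau\Delta$. Its density satisfies
$$\partial_\tau\phi=\sum_{i<j}\Delta_{ij}\,\partial_i\partial_j\phi.$$

Let $E_{ij}^\tau$ be the event that $X_i^\tau,X_j^\tau\in(0,1)$. For smooth $g$, integrating by parts once in each of the two distinct variables gives
$$\mathbb Eg(\tilde Y)-\mathbb Eg(Y)=\sum_{i<j}\Delta_{ij}\int_0^1\mathbb E\big[(\partial_i\partial_jg)(\mathrm{cl}(X^\tau))\,\mathbf 1_{E_{ij}^\tau}\big]\,d\tau.\tag{7}$$
Taking $g(y)=y_iy_j$ shows that
$$|\Delta_{ij}|\int_0^1\Pr(E_{ij}^\tau)\,d\tau\le9\sqrt\mu.$$
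The entry $\Delta_{ij}$ may itself be large, but only this product is needed to bound (7). If the first and mixed second partial derivatives of $g$ are bounded by $G$, then (6) and (7) give
$$|\mathbb Eg(Y)-\mathbb Eg(Y')|\le5N^2G\sqrt\mu.\tag{8}$$

*Step 3: arbitrary functions.* Ordinary convolution would displace the probability mass on the faces of the box, so we smooth in a way that preserves them.

Let $h=\alpha^2\sigma/(100N^{3/2})$. Let $Z$ be an independent vector whose coordinates are independent, with a fixed smooth density supported in $[-1,1]$. Define
$$\Psi(x)=(1+2h)x-h\mathbf 1+hZ.$$
This map keeps a nonpositive coordinate nonpositive, and keeps a coordinate that is at least 1 at least 1. Hence $\mathrm{cl}\circ\Psi\circ\mathrm{cl}=\mathrm{cl}\circ\Psi$.

Given a measurable $f:[0,1]^N\to[0,1]$, put $g(y)=\mathbb E_Zf(\mathrm{cl}(\Psi(y)))$. This function is smooth. Differentiating the kernel shows that (8) applies with $G=C/h^2$, for an absolute constant $C$. Also, $\mathbb Eg(Y)=\mathbb Ef(\mathrm{cl}(\Psi(X)))$. We claim that
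$$\mathrm{TV}\big(\mathrm{cl}(\Psi(X)),\,Y\big)\le\alpha/4.\tag{9}$$

Write $\bar x=\mathbb EX$, and let $r_i$ be the distance from $\bar x_i$ to $[0,1]$. Put $r_0=8N/\alpha$, and call $i$ *far* if $r_i>r_0$. Define
$$\hat X_i=\begin{cases}\bar x_i+(1+2h)(X_i-\bar x_i)&\text{if }i\text{ is far},\\ \Psi(X)_i&\text{otherwise}.\end{cases}$$

Given $Z$, the vector $\hat X$ is a dilation of $X$ about its mean, followed by a shift of norm at most $3hr_0\sqrt N$. Apply (2) to the shift, and apply it to the dilation after whitening $X$. This gives
$$\mathrm{TV}(\hat X,X)\le\frac{3hr_0\sqrt N}{2\sigma}+4h\sqrt N.$$

For a far coordinate, $X_i$, $\hat X_i$ and $\Psi(X)_i$ all clip to the same endpoint unless
$$\frac{r_i}{1+2h}\le|X_i-\bar x_i|\le r_i+1.$$
Whatever the variance of $X_i$, the density of $\ln|X_i-\bar x_i|$ is at most $2/\sqrt{2\pi e}<1/2$. The displayed event therefore has probability at most $1/(2r_0)+h$. Summing these errors bounds the left side of (9) by
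$$\frac\alpha{16}+\frac{17hN^{3/2}}{\alpha\sigma}\le\frac\alpha4.$$

The same argument applies to $X'$. Combining (8) and (9),
$$|\mathbb Ef(Y)-\mathbb Ef(Y')|\le\frac\alpha2+\frac{5CN^2\sqrt\mu}{h^2}=\Big(\frac12+5\cdot10^4\,C\sqrt c\Big)\alpha.$$
This is at most $\alpha$ when $c$ is a small enough absolute constant. ∎
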